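# OPERATIONAL TIME UP TO THE CORNER OF THE TRIANGLE: MINIMAX RATES, ADAPTATION AND FORECASTING

Claude

*Autonomous unpublished manuscript*

In this paper, we study the time transformation $\phi$ in the density model $p(x,y)=f_1(x)f_2(y\phi(x))$, observed on the triangle $x+y\le1$. Lee, Mammen, Nielsen and Park obtained the rate $n^{-2/5}$ away from the corner $x=1$ for twice continuously differentiable $p$. We determine the minimax rates up to and including the corner. We assume that $\log\phi$ is Hölder smooth of some order $\alpha>0$ on $[0,1]$, that $f_1$ and $f_2$ are bounded away from zero and infinity, and that $f_2(z)$ departs from $f_2(0)$ like $z^\gamma$. The two components may otherwise be discontinuous. For $\alpha=2$ and $\gamma=1$, the minimax rate is $n^{-1/4}$ at the corner and in the uniform norm, and $n^{-5/8}$ for the mean integrated squared error. It is $n^{-3/8}$ for forecasting the mass of a region that reaches the corner, under a range condition and a nondegeneracy condition. An estimator that needs only an upper bound on $\alpha$ attains all pointwise rates simultaneously, with $n/\log n$ in place of $n$. Under additional smoothness, we also obtain a normal limit at the corner.

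## 1. Introduction

In-sample forecasting uses a structural assumption to carry a density from an observed region to an unobserved one. In claims reserving, $X$ is the time at which a claim originates and $Y$ is its delay, and the claim is seen only if $X+Y\le1$. Lee et al. (2015) and Mammen, Martínez Miranda and Nielsen (2015) studied the product model $f_1(x)f_2(y)$. Lee et al. (2017) let the speed of development depend on the cohort, through the model $f_1(x)f_2(y\phi(x))$. A regression version with a calendar effect was fitted by splines in Lee et al. (2019).

The main result of Lee et al. (2017), their Theorem 2, concerns a twice continuously differentiable joint density. It gives the rate $n^{-2/5}$ for $\phi(x)$ at each $x<1$, with integrated and uniform versions on $[0,1-\epsilon]$. Those authors exclude the corner because the density of $X$ vanishes there, and they regard consistent estimation as $x\to1$ as impossible. However, the cohorts near $x=1$ are the least developed ones, and a forecast of outstanding claims needs $\phi$ for these cohorts.

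This paper gives the minimax theory on the whole interval. Suppose that $\log\phi$ has smoothness $\alpha$ on $[0,1]$, that the components are bounded away from zero and infinity, and that $f_2(z)-f_2(0)$ behaves like a nonzero multiple of $z^\gamma$ near zero. Put $\beta=2\alpha+2\gamma+2$. We construct an estimator whose error at $x$ is of order

$$r_n(x)=\big\{n\,(1-x+n^{-1/\beta})^{2\gamma+1}\big\}^{-\alpha/(2\alpha+1)},\qquad 0\le x\le1. \tag{1.1}$$

We prove matching lower bounds for the pointwise, integrated and uniform errors. The pointwise bound excludes only a shrinking neighborhood of $x=0$, where $\phi$ is normalized. For smooth $f_2$, the lower bounds hold even if both components are known up to a constant factor. Away from the corner, no power behavior is needed. There we obtain the rate $n^{-\alpha/(2\alpha+1)}$ whenever $f_2$ is continuous at zero and not constant near zero, which gives the rates of Lee et al. (2017) under weaker assumptions.

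The corner also determines the accuracy of forecasts. Let $\alpha(2\gamma-1)>1$. For the forecast regions of Theorem 5, the optimal rate is $n^{-(\alpha+1)/\beta}$, whereas $n^{-1/2}$ is attainable up to logarithms when $\phi$ is known. Thus, estimating operational time costs a power of $n$.

The model is related to truncated regression, since $\log\{(1-X)/Y\}$ follows a location model truncated at zero. Lewbel and Linton (2002) and Chen (2010) constructed nonparametric estimators in such models under smoothness conditions. Linton et al. (2011) obtained oracle efficiency in a scale model for filtered data, on regions where exposure is bounded away from zero. At our corner, the regression function tends to $-\infty$ and the information in each observation tends to zero. Rates of the form (1.1) are known for ordinary regression with a vanishing design density; see Hall et al. (1997), Gaïffas (2005, 2009) and Antoniadis, Pensky and Sapatinas (2014). There, the loss of information is visible in the design points. Here, it depends on the unknown $f_2$. We are not aware of earlier rates for $\phi$ at the corner.

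Our criterion is a local version of minimum distance from independence [Manski (1983), Brown and Wegkamp (2002)], applied to quasi-independence in the sense of Tsai (1990). The idea of comparing cohort $x$ directly with cohort $0$ appears as a heuristic in Section 3 of Lee et al. (2017). The main new step is Theorem 1, a two-sided bound for this criterion that is uniform up to the corner. We treat the triangular support only, and we do not study the computation of the estimators.

## 2. The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with density

$$p(x,y)=f_1(x)f_2(y\phi(x))\quad\text{on }\ \mathcal I=\{(x,y):x,y\ge0,\ x+y\le1\},$$

where $\phi(0)=1$. Write

$$m=\log\phi,\qquad \tau(x)=(1-x)\phi(x),\qquad F(z)=\int_0^zf_2(u)\,du,\qquad \bar f(z)=F(z)/z .$$

For $\alpha>0$, put $\ell=\lceil\alpha\rceil-1$. Let $\mathcal H(\alpha,L)$ consist of the functions on $[0,1]$ that vanish at zero, whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose $\ell$th derivative is Hölder continuous with exponent $\alpha-\ell$ and constant $L$. We use the following conditions.

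**(A1)** $f_1$ on $[0,1]$ and $f_2$ on $[0,\infty)$ are measurable, with values in $[1/B,B]$.

**(A2)** $m\in\mathcal H(\alpha,L)$.

**(A3)** $f_2$ is continuous at zero, and there is no interval $(0,c)$ on which it is a.e. constant.

**(A4)** For some $\gamma>0$, $|f_2(z)-f_2(0)|\le Bz^\gamma$ for all $z$, and $\sup_{0<z\le t}|\bar f(z)-f_2(0)|\ge t^\gamma/B$ for $0<t\le1$.

Given (A1), condition (A4) holds for large $B$ if $f_2(z)=f_2(0)+az^\gamma+o(z^\gamma)$ with $a\ne0$. In particular, it holds with $\gamma=1$ if $f_2'(0)\neq0$. We treat two cases together.

* In the *interior case*, (A1)–(A3) hold, $\mathcal X=[0,1-\epsilon]$ with $0<\epsilon<1$, and we put $\gamma=0$ in all formulas.
* In the *corner case*, (A1), (A2) and (A4) hold and $\mathcal X=[0,1]$.

Positive constants $c,C$ may change from line to line. They depend on $\alpha,\gamma,B,L$ and on the fixed quantities in each statement. In the interior case, they may also depend on $\epsilon$ and $f_2$. We write $a\asymp b$ for $c\le a/b\le C$.

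We first show that a change of scale in $\bar f$ cannot be absorbed into a constant factor. This is what separates $\phi$ from $f_1$.

**LEMMA 1.** *Fix $\theta\in(0,1]$ and $M_0>0$. Let $0<t\le1$, with $t\ge\epsilon$ in the interior case. In both cases, for each $M\in(0,M_0]$ there are $z,z'\in[ct,\theta t]$ such that*

$$|\bar f(z)\bar f(z'e^{-M})-\bar f(z')\bar f(ze^{-M})|\ge c\,t^\gamma M .$$

PROOF. Put $G(z)=\log\bar f(z)-\log f_2(0)$, so that $|G|$ is within a factor $B$ of $|\bar f-f_2(0)|$. There are $z_0\in[ct,\theta t]$ and a constant $\Lambda>0$ with

$$|G(z_0)|\ge ct^\gamma,\qquad |G(z)|\le|G(z_0)|/6\quad\text{for } z\le z_0e^{-\Lambda}.$$

In the interior case, (A3) gives a fixed $z_0\le\theta\epsilon$ with $G(z_0)\ne0$, and $G(z)\to0$ as $z\to0$. In the corner case, choose $z_0\le\theta t$ with $|\bar f(z_0)-f_2(0)|\ge(\theta t)^\gamma/(2B)$. The first part of (A4) then gives $z_0\ge ct$ and allows $e^{\gamma\Lambda}=12B^4$.

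Let $\nu=\lceil\Lambda/M\rceil$, $z_i=z_0e^{-iM}$ and $d_i=G(z_i)-G(z_{i+1})$. Then

$$\Big|\sum_{i=0}^{\nu-1}(d_i-d_{i+\nu})\Big|=|G(z_0)-2G(z_\nu)+G(z_{2\nu})|\ge|G(z_0)|/2 .$$

Since $\nu M\le\Lambda+M_0$, some $i<\nu$ satisfies $|d_i-d_{i+\nu}|\ge ct^\gamma M$. Take $z=z_i$ and $z'=z_{i+\nu}$, both of which are at least $z_0e^{-2(\Lambda+M_0)}$. The two products in the lemma are at least $B^{-2}$, and their logarithms differ by $d_i-d_{i+\nu}$. ∎

We now define the criterion. Let $J=[1-t,1-t+h]$, with $0<h\le t\le1$, be an interval that meets $\mathcal X$. Put $J_0=[0,h]$, $J_1=J$ and

$$R_J=\{(u,y)\in\mathcal I:u\in J_0\cup J_1,\ y\le t\}.$$

Let $\pi_J$ be the probability of $R_J$, and let $P_J$ be the conditional law of $(X,Y)$ given $R_J$. The area of $R_J$ lies between $ht/2$ and $2ht$, so $\pi_J\asymp ht$.

Fix an integer $k\ge\ell$. A *candidate* is a pair $q=(q_0,q_1)$ of polynomials of degree at most $k$ with $q_0(0)=0$. Write

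$$\|q\|=\max_{j=0,1}\sup_{J_j}|q_j|,\qquad d(q)=\max_{j=0,1}\sup_{J_j}|q_j-m| .$$

For an interval $V\subset J_j$ of positive length and $z>0$, put

$$E_j(V,z)=\{(u,y):u\in V,\ 0\le y\le ze^{-q_j(u)}\}.$$

If $q_j=m$ and this set lies in $R_J$, then its probability is a function of $V$ times $F(z)$. All $2\times2$ determinants of such probabilities then vanish. This suggests defining, for a probability measure $Q$,

$$T_J(q,Q)=\sup\big|Q(E_j(V,z))\,Q(E_{j'}(V',z'))-Q(E_j(V,z'))\,Q(E_{j'}(V',z))\big|. \tag{2.1}$$

The supremum runs over all $j,j',V,V',z,z'$ for which the four sets lie in $R_J$.

**THEOREM 1.** *Fix $D>0$. In both cases, for all intervals $J$ as above and all candidates with $\|q\|\le D$,*

$$c\,d(q)-Ch^\alpha\le t^{-\gamma}\,T_J(q,P_J)\le C\,d(q).$$

The proofs of this and all later results are in the Appendix.

## 3. Estimation of time transformation

Put $m^*=\sup_{\mathcal X}|m|$ and fix $D\ge m^*+1$. Section 4 shows how to choose $D$ from the data. Let $N_J$ be the number of observations in $R_J$, and let $\hat P_J$ be their empirical distribution. Let $\hat q$ be any measurable choice that minimizes $T_J(q,\hat P_J)$ over $\|q\|\le D$, up to an additive error $1/n$. Define $\hat m_J=\hat q_1$, with $\hat m_J=0$ if $N_J=0$.

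**PROPOSITION 1.** *In both cases, for every $J$ meeting $\mathcal X$ and every $v\ge1$, with probability at least $1-2e^{-v}$,*

$$\sup_J|\hat m_J-m|\le C\Big(h^\alpha+\sqrt{\frac{v}{nht^{2\gamma+1}}}\Big).$$

The stochastic term has a simple interpretation. About $nht$ observations fall in $R_J$. Their delays are at most $t$, and on that range a change of speed alters the density only at the order $t^\gamma$. Thus, the corner has both fewer observations and less informative ones.

To balance the two terms, we use intervals that widen towards the corner. Recall that $\beta=2\alpha+2\gamma+2$, and put

$$K=\lceil n^{1/(2\alpha+1)}\rceil,\qquad t_i=(i/K)^{(2\alpha+1)/\beta},\qquad I_i=[1-t_i,1-t_{i-1}],\quad 1\le i\le K,$$

with $t_0=0$. Define $\hat m=\hat m_{I_i}$ on $I_i$, using the left-hand interval at a shared endpoint, and let $\hat\phi=e^{\hat m}$.

**THEOREM 2.** *In both cases, for every fixed $s\ge1$ and all $x\in\mathcal X$,*

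$$E|\hat\phi(x)-\phi(x)|^s\le C\,r_n(x)^s. \tag{3.1}$$

*In the interior case, $r_n(x)\asymp n^{-\alpha/(2\alpha+1)}$ on $\mathcal X$, and*

$$\sup_{x\le1-\epsilon}|\hat\phi(x)-\phi(x)|=O_p\big(n^{-\alpha/(2\alpha+1)}\sqrt{\log n}\big). \tag{3.2}$$

*In the corner case,*

$$E\sup_{0\le x\le1}|\hat\phi(x)-\phi(x)|\le Cn^{-\alpha/\beta},\qquad E\int_0^1|\hat\phi-\phi|^s\le C\int_0^1r_n^s. \tag{3.3}$$

The uniform bound in (3.3) has no logarithmic factor. With $s_0=(2\alpha+1)/\{\alpha(2\gamma+1)\}$, integration of (1.1) gives

$$\int_0^1r_n^s\asymp\begin{cases}n^{-s\alpha/(2\alpha+1)},&s<s_0,\\ n^{-s\alpha/(2\alpha+1)}\log n,&s=s_0,\\ n^{-(s\alpha+1)/\beta},&s>s_0.\end{cases} \tag{3.4}$$

For $\alpha=2$ and $\gamma=1$, the pointwise rate moves from $n^{-2/5}$ in the interior to $n^{-1/4}$ at the corner. The mean integrated squared error over $[0,1]$ is $O(n^{-5/8})$.

For the lower bounds, we fix the two components and vary only $m$. We assume:

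**(A5)** $f_2$ is continuously differentiable on $(0,\infty)$, and $|zf_2'(z)|\le Bz^\gamma$.

Put $p_m(x,y)=f_1(x)f_2(ye^{m(x)})/Z_m$, where $Z_m$ normalizes the density on $\mathcal I$. Write $P_m$ and $E_m$ for the corresponding law and expectation of the sample. Under (A1) and (A4), all $p_m$ with $m\in\mathcal H(\alpha,L)$ belong to the corner case, with a common larger $B$.

**THEOREM 3.** *Fix $f_1,f_2$ satisfying (A1), (A4) and (A5), and fix $s\ge1$. Every estimator $\tilde\phi$, even one that uses $f_1$ and $f_2$, satisfies*

$$\sup_mE_m|\tilde\phi(x)-e^{m(x)}|\ge c\,r_n(x),\qquad n^{-1/(2\alpha+1)}\le x\le1, \tag{3.5}$$

$$\sup_mE_m\int_0^1|\tilde\phi-e^m|^s\ge c\int_0^1r_n^s, \tag{3.6}$$

*where the suprema are over $\mathcal H(\alpha,L)$. Furthermore, fix $x\in(0,1]$ and $\delta>0$. If $P_0(|\tilde\phi(x)-1|>r_n(x))\le n^{-\delta}$ for large $n$, then*

$$\sup_mP_m\big(|\tilde\phi(x)-e^{m(x)}|\ge c\,r_{n/\log n}(x)\big)\to1. \tag{3.7}$$

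Since $r_n(1)=n^{-\alpha/\beta}$, both bounds in (3.3) are minimax optimal. Some restriction near zero is needed in (3.5), because $\phi(0)=1$ is known.

## 4. Extension to unknown smoothness

The estimator $\hat\phi$ uses $\alpha$, $\gamma$ and $D$. The usual bandwidth comparisons require the size of the stochastic error, which here depends on the unknown $\gamma$. The fluctuations of the criterion (2.1), however, have a distribution-free bound. We therefore invert the criterion, and then intersect the resulting intervals in the manner of Lepski (1990) and Goldenshluger and Nemirovski (1997).

Consider the closed dyadic intervals of length $2^{-l}$, $0\le l\le\lceil\log_2n\rceil$, that meet $\mathcal X$. Call a candidate *accepted on $J$* if $N_J=0$ or

$$T_J(q,\hat P_J)\le8\lambda_J,\qquad \lambda_J=\{32(k+6)\log(n+1)/N_J\}^{1/2}.$$

Put

$$\hat D=2+\max_J\ \inf\{\|q\|:q\text{ is accepted on }J\},$$

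where the maximum is over those intervals whose length lies in $[n^{-1}\log^2n,\,2n^{-1}\log^2n)$.

For $x\in\mathcal X$, let $J^{(l)}$ be the leftmost dyadic interval of length $2^{-l}$ containing $x$. These intervals are nested. Let $\mathcal C_l$ be the closed convex hull of

$$\{q_1(x):q\text{ is accepted on }J^{(l)},\ \|q\|\le\hat D\}.$$

Take the smallest $l$ for which $\bigcap_{l'\ge l}\mathcal C_{l'}$ is nonempty, and let $\check m(x)$ be the midpoint of this intersection. If there is no such $l$, or if $\hat D=\infty$, put $\check m(x)=0$. The only tuning parameter of $\check\phi=e^{\check m}$ is the degree $k$.

**THEOREM 4.** *Let $0<\alpha\le k+1$. In both cases, with probability at least $1-C/n$, we have $m^*+1\le\hat D\le m^*+3$ and*

$$|\check\phi(x)-\phi(x)|\le C\,r_{n/\log n}(x)\qquad\text{for all }x\in\mathcal X .$$

By (3.7), the logarithm cannot be avoided in pointwise adaptation. The proof of Proposition 1 applies simultaneously to all $D\in[m^*+1,L+3]$. Hence, with $\hat D$ in place of $D$, all rates in Theorem 2 hold in probability.

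We can now compare our results with Theorem 2 of Lee et al. (2017). In the interior case and for large $n$, our upper bounds use (A2) only on $[0,1-\epsilon/2]$. The assumptions of that theorem imply (A1) and (A3), after extending $f_2$ by a constant. By formula (2.3) of that paper, they also imply $m\in C^2[0,1)$. Thus, the case $\alpha=2$ yields its three rates for our estimator. Theorem 4 further improves the uniform rate $n^{-2/5}\sqrt{\log n}$ to $(\log n/n)^{2/5}$.

## 5. Forecasting and inference at the corner

Consider a forecast region

$$S=\{(x,y):x_S\le x\le1,\ y_1(x)<y\le y_2(x)\},$$

where $x_S<1$ and the measurable functions $y_j$ satisfy $1-x\le y_1(x)\le y_2(x)$. The target, as in formula (7.1) of Lee et al. (2017), is the relative mass

$$A(S)=\int_Sf_1(x)f_2(y\phi(x))\,dx\,dy .$$

The data contain no information on $f_2$ beyond $\max\tau$, so the range of $S$ must be restricted. We require it to stay within the operational delays seen for the oldest cohort:

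**(A6)** $y_2(x)\phi(x)\le1-\eta_0$ on $[x_S,1]$, for some $\eta_0>0$.

The density of $X$ is $f_1(x)F(\tau(x))/\phi(x)$. Therefore,

$$A(S)=E\{\Gamma(X)1(X\ge x_S)\},\qquad \Gamma(x)=\frac{F(y_2(x)\phi(x))-F(y_1(x)\phi(x))}{F((1-x)\phi(x))}.$$

This formula needs $F$ only up to a constant factor. Let

$$\hat F(z)=\#\{i:X_i\le1/\log n,\ Y_i\hat\phi(X_i)\le z\}.$$

Define $\hat\Gamma$ by substituting $\hat F$ and $\hat\phi$ in $\Gamma$. Here and below, a ratio with zero denominator is set to zero. With $u_n=n^{-1/2}\log n$, our forecast is

$$\hat A=n^{-1}\sum_{i=1}^n\hat\Gamma(X_i)\,1(x_S\le X_i\le1-u_n).$$

**THEOREM 5.** *Let $\alpha(2\gamma-1)>1$.*

(i) *Uniformly over the densities of the corner case that satisfy (A6) and $m^*+1\le D$,*

$$\hat A-A(S)=O_p\big(n^{-(\alpha+1)/\beta}\big).$$

(ii) *Fix $f_1,f_2$ as in Theorem 3, and suppose that $e^L\sup y_2\le1-\eta_0$. Suppose also that $y_1(x)\to0$ and $y_2(x)\to y^*>0$ as $x\to1$, with $f_2(y^*)\ne\bar f(y^*)$. Write $A_m(S)$ for the target under $p_m$. Then, for large $n$, every estimator $\tilde A$ satisfies*

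$$\sup_{m\in\mathcal H(\alpha,L)}P_m\big(|\tilde A-A_m(S)|\ge c\,n^{-(\alpha+1)/\beta}\big)\ge1/4 .$$

For the next calendar period, $1<x+y\le1+y^*$, the condition $f_2(y^*)\ne\bar f(y^*)$ holds whenever $f_2$ is strictly decreasing on $[0,y^*]$. For $\alpha=2$ and $\gamma=1$, the optimal rate is $n^{-3/8}$. If the true $\phi$ is used instead, the proof of (i) gives the error $O_p(n^{-1/2}\log^{3/2}n)$.

Finally, we consider $\phi(1)$, the speed of the most recent cohort. Put $U_i=Y_i/(1-X_i)$. Then $E(U_i\mid X_i)=\mu(\tau(X_i))$, where

$$\mu(z)=1-\int_0^1\frac{F(uz)}{F(z)}\,du .$$

Define $\hat\mu$ by substituting $\hat F$. Take $\alpha=2$, $\gamma=1$, $k=1$ and $J=[1-h,1]$, with $h=\kappa n^{-1/8}$ for a fixed $\kappa>0$. Put $\hat\sigma=e^{\hat m_J(1)}\{\hat\mu(h)-1/2\}/h$. For $X_i\in J$, let

$$W_i=\hat m_J(X_i)+\frac{U_i-\hat\mu\big((1-X_i)e^{\hat m_J(X_i)}\big)}{\hat\sigma\,(1-X_i)} .$$

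Fit a line to these pairs $(X_i,W_i)$ by least squares with weights $(1-X_i)^2$. Let $\tilde m(1)$ be its value at $1$.

**THEOREM 6.** *Assume (A1), that $m\in C^2[0,1]$, and that $f_1$ is continuous at $1$. Assume that $f_2$ is continuously differentiable near zero, with $f_2'(0)\ne0$. Then*

$$n^{1/4}\{\tilde m(1)-m(1)\}\ \xrightarrow{d}\ N\Big(-\frac{5}{21}\kappa^2m''(1),\ \frac{1200\,f_2(0)}{\kappa^4f_1(1)\,\phi(1)^2f_2'(0)^2}\Big).$$

## APPENDIX

A *Taylor pair* on $J$ is a candidate $q^*$ formed by the Taylor polynomials of $m$ of degree $\ell$, taken at $0$ and at some point of $J$. By (A2), $d(q^*)\le Lh^\alpha$ and $\|q^*\|\le2L$. Every point of $J_0\cup J_1$ is within distance $h$ of $\mathcal X$. Hence, there is a constant $h_0>0$ such that $\|q^*\|\le m^*+1$ whenever $h\le h_0$.

### A.1. Proof of Theorem 1

We have $z\bar f'(z)=f_2(z)-\bar f(z)$ a.e., and $|f_2(z)-\bar f(z)|\le2Bz^\gamma$ in both cases. Therefore,

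$$|\bar f(z)-\bar f(z')|\le2B(z\vee z')^\gamma\,|\log z-\log z'|. \tag{A.1}$$

If $E_j(V,z)\subset R_J$, integration over $y$ gives

$$P_J(E_j(V,z))=\pi_J^{-1}\,z\,g_{j,V}(z)\int_Vf_1(u)e^{-q_j(u)}\,du,$$

where $g_{j,V}(z)$ is the average of $\bar f(ze^{m(u)-q_j(u)})$ over $u\in V$ with weight $f_1e^{-q_j}$. Thus, the absolute determinant in (2.1) is bounded above and below by constant multiples of

$$\frac{zz'}{t^2}\,\frac{|V||V'|}{h^2}\,\big|g_{j,V}(z)g_{j',V'}(z')-g_{j,V}(z')g_{j',V'}(z)\big|. \tag{A.2}$$

Inclusion in $R_J$ forces $z,z'\le e^Dt$. By (A.1), each $g$ in (A.2) differs by at most $Ct^\gamma d(q)$ from $\bar f$ at the same argument. The determinant vanishes when every $g$ is replaced by $\bar f$. This proves the upper bound.

For the lower bound, fix a Taylor pair and put $b_j=q_j^*-q_j$. Let $J_j'$ be the closed left half of $J_j$. Note that $J_j'\times[0,t/2]\subset R_J$ for $j=0,1$. Let $b_+$ and $b_+-M$ be the largest and smallest elements of $b_0(J_0')\cup b_1(J_1')$. Then $|b_+|\le2L+D$ and $M\le M_0:=4L+2D$.

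Since $b_0(0)=0$, we have $|b_j|\le M$ on $J_j'$. After rescaling $J_j$ to $[0,1]$, equivalence of norms on the polynomials of degree at most $k$ gives

$$\sup_{J_j}\big(|b_j|+h|b_j'|\big)\le CM,\qquad\text{and so}\qquad d(q)\le CM+Lh^\alpha. \tag{A.3}$$

We may therefore assume that $M>0$.

Let $\eta\in(0,1/2]$. Choose intervals $V\subset J_j'$ and $V'\subset J_{j'}'$, each of length $\eta h$, that contain points where the values $b_+$ and $b_+-M$ are attained. By (A.1) and (A.3), for $z\le t$,

$$|g_{j,V}(ze^{-b_+})-\bar f(z)|+|g_{j',V'}(ze^{-b_+})-\bar f(ze^{-M})|\le Ct^\gamma(\eta M+h^\alpha).$$

Take $z,z'$ from Lemma 1 with $\theta=e^{-2L-2D}/2$, and use the levels $ze^{-b_+}$ and $z'e^{-b_+}$ in (2.1). The four sets have height at most $t/2$, so they lie in $R_J$. Both levels are at least $ct$. Hence, (A.2) yields

$$T_J(q,P_J)\ge c_1\eta^2t^\gamma\,(c_2M-C_1\eta M-C_1h^\alpha),$$

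with constants that do not depend on $\eta$. Take $\eta=\min\{1/2,\,c_2/(2C_1)\}$ and apply (A.3). ∎

### A.2. Proofs of Proposition 1 and Theorem 2

Let $\mathcal E$ be the class of sets $\{(u,y):u\in V,\ 0\le y\le e^{b(u)}\}$, where $V$ is an interval and $b$ is a polynomial of degree at most $k$. Put $\xi_J=\sup_{E\in\mathcal E}|\hat P_J(E)-P_J(E)|$. For every candidate,

$$|T_J(q,\hat P_J)-T_J(q,P_J)|\le4\xi_J. \tag{A.4}$$

Intervals have VC dimension $2$. The sets $\{b(u)-\log y\ge0\}$ have VC dimension at most $k+2$, because they are nonnegativity sets of functions in a space of that dimension. By Sauer's lemma, $\mathcal E$ picks out at most $(N+1)^{k+4}$ subsets of any $N$ points with $y>0$.

Given $N_J=N\ge1$, the observations in $R_J$ are independent with law $P_J$. The Vapnik–Chervonenkis inequality, the chaining bound for VC classes and the bounded differences inequality give, conditionally on $N_J=N$,

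$$P(\xi_J>u)\le8(N+1)^{k+4}e^{-Nu^2/32}, \tag{A.5}$$

$$E\xi_J\le CN^{-1/2},\qquad P(\xi_J>E\xi_J+u)\le e^{-2Nu^2}. \tag{A.6}$$

See Devroye, Györfi and Lugosi (1996), Chapters 12–13, and Devroye and Lugosi (2001), Chapters 2–4.

The error in Proposition 1 never exceeds $D+L$. The claim is therefore trivial if $h>h_0$ or $n\pi_J<8v$. Otherwise, Chernoff's bound gives $P(N_J<n\pi_J/2)\le e^{-n\pi_J/8}\le e^{-v}$. By (A.6), we then have $\xi_J\le C\{v/(nht)\}^{1/2}$ with probability at least $1-2e^{-v}$. Since $\|q^*\|\le D$, (A.4) gives

$$T_J(\hat q,P_J)\le T_J(q^*,P_J)+8\xi_J+1/n .$$

Applying the lower bound of Theorem 1 on the left and its upper bound on the right proves the proposition.

For Theorem 2, let $h_i=t_i-t_{i-1}$ and $e_i=\sup_{I_i}|\hat m_{I_i}-m|$. The definition of $t_i$ gives $h_i\asymp t_i/i$, and hence

$$nh_i^{2\alpha+1}t_i^{2\gamma+1}\asymp1,\qquad h_i\asymp n^{-1/\beta}\,i^{-(2\gamma+1)/\beta}. \tag{A.7}$$

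For $x\in I_i$, we have $1-x+n^{-1/\beta}\asymp t_i$, so that $r_n(x)\asymp h_i^\alpha$. For every $I_i$ meeting $\mathcal X$, Proposition 1 now gives

$$P(e_i>Ch_i^\alpha\sqrt v)\le2e^{-v},\qquad v\ge1. \tag{A.8}$$

Also, $|\hat\phi-\phi|\le e^{D}|\hat m-m|$ on $\mathcal X$. Integrating (A.8) over $v$ proves (3.1), and thus the second part of (3.3). A union bound with $v=2\log n$ proves (3.2).

For the first part of (3.3), apply (A.8) with $v+2\log i$ in place of $v$. By (A.7), $h_i^\alpha(v+2\log i)^{1/2}\le Cn^{-\alpha/\beta}\sqrt v$ for all $i$. Therefore,

$$P\big(\max_ie_i>Cn^{-\alpha/\beta}\sqrt v\big)\le2e^{-v}\sum_ii^{-2}\le4e^{-v}.$$

Integration over $v$ completes the proof. ∎

### A.3. Proof of Theorem 3

Let $m,\bar m\in\mathcal H(\alpha,L)$. By (A5),

$$|f_2(ye^{m(x)})-f_2(ye^{\bar m(x)})|\le Cy^\gamma|m(x)-\bar m(x)|. \tag{A.9}$$

The difference $|Z_m-Z_{\bar m}|$ is bounded by a constant times the integral of the right-hand side over $\mathcal I$. The densities and the normalizing constants are bounded away from zero and infinity. By the Cauchy–Schwarz inequality,

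$$\chi^2(p_m,p_{\bar m})\le C\int_0^1(1-u)^{2\gamma+1}\{m(u)-\bar m(u)\}^2\,du. \tag{A.10}$$

We use the two-point bound in the following form; see Tsybakov (2009), Chapter 2. If $n\chi^2\le1/2$, then the two sample laws are within $1/2$ in total variation. Consequently, any estimator errs by at least half the distance between the two targets with probability at least $1/4$, on average over the two laws.

Fix a $C^\infty$ function $\psi$ with $0\le\psi\le1$ and $\psi(0)=1$ that vanishes outside $(-1,1)$. For (3.5), put $h=\min\{x,r_n(x)^{1/\alpha}\}$ and

$$m_1(u)=\vartheta h^\alpha\psi\big((u-x)/h\big). \tag{A.11}$$

For a small constant $\vartheta>0$, we have $m_1\in\mathcal H(\alpha,L)$. The restriction on $x$ gives $h^\alpha\asymp r_n(x)$. Since $h\le n^{-1/\beta}$, (A.10) gives

$$n\chi^2(p_{m_1},p_0)\le C\vartheta^2nh^{2\alpha+1}(1-x+n^{-1/\beta})^{2\gamma+1}\le C\vartheta^2 .$$

The two targets differ by at least $\vartheta h^\alpha$. This proves (3.5).

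For (3.6), we use Assouad's argument. Let $x_i$ be the midpoint of $I_i$, and put

$$m_\omega(u)=\vartheta\sum_{i=1}^K\omega_ih_i^\alpha\psi\big(2(u-x_i)/h_i\big),\qquad\omega\in\{0,1\}^K.$$

Each summand has Hölder norm at most $C\vartheta$, and it vanishes with all its derivatives at the endpoints of $I_i$. Hence, $m_\omega\in\mathcal H(\alpha,L)$ for small $\vartheta$. By (A.7) and (A.10), changing only $\omega_i$ gives $n\chi^2\le C\vartheta^2$. The same change moves $e^{m_\omega}$ by at least $c\vartheta h_i^{\alpha+1/s}$ in $L_s(I_i)$. Apply the two-point bound on each $I_i$, average over $\omega$ and sum over $i$. The resulting lower bound is $c\sum_ih_i^{s\alpha+1}\asymp\int r_n^s$.

For (3.7), we follow Lepski (1990) and Brown and Low (1996). Use (A.11) with $h^\alpha=r_{n/\log n}(x)$. Then $n\chi^2\le C\vartheta^2\log n$. For small $\vartheta$,

$$E_0(dP_{m_1}/dP_0)^2=(1+\chi^2)^n\le n^{\delta/2}.$$

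By the Cauchy–Schwarz inequality, $P_{m_1}(|\tilde\phi(x)-1|>r_n(x))\le n^{-\delta/4}$. The claim follows because $e^{m_1(x)}-1\ge\vartheta r_{n/\log n}(x)$ and $r_n(x)=o(r_{n/\log n}(x))$. ∎

### A.4. Proof of Theorem 4

We may assume that $n$ is large. There are at most $4n$ dyadic intervals under consideration. By (A.5) and Bernstein's inequality, with probability at least $1-C/n$ all of them satisfy

$$\xi_J\le\lambda_J\ \text{ if }N_J\ge1,\qquad |N_J-n\pi_J|\le n\pi_J/2+C\log n. \tag{A.12}$$

We work on this event and use Theorem 1 with $D=L+3$. By (A.4), if $N_J\ge1$, every accepted candidate with $\|q\|\le L+3$ satisfies

$$d(q)\le C(h^\alpha+t^{-\gamma}\lambda_J). \tag{A.13}$$

Call $J$ *fine* if $nh^{2\alpha+1}t^{2\gamma+1}\le c_0\log n$. Subintervals of fine intervals are fine. Since $h\le t$, fine intervals satisfy $h^\beta\le c_0\log n/n$. For a fine interval with $N_J\ge1$, the definition and (A.12) give

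$$t^\gamma h^\alpha\le\min\Big\{h^\alpha,\sqrt{\frac{c_0\log n}{nht}}\Big\},\qquad \lambda_J\ge c\min\Big\{1,\sqrt{\frac{\log n}{nht}}\Big\}.$$

Fix $c_0$ small enough. Theorem 1 then gives $T_J(q^*,P_J)\le4\lambda_J$. Thus, on every fine interval, every Taylor pair is accepted and has norm at most $m^*+1$.

The intervals defining $\hat D$ are fine, so $\hat D\le m^*+3$. By (A2), there are a constant $\epsilon_1>0$ and a point $x_1\in\mathcal X\cap[0,1-\epsilon_1]$ with $|m(x_1)|\ge m^*-1/2$. An interval of length about $n^{-1}\log^2n$ containing $x_1$ has $t\ge\epsilon_1$ and $N_J\ge c\log^2n$. For this interval, the right-hand side of (A.13) is at most $1/2$. Hence, every candidate accepted there has norm at least $m^*-1$, and $\hat D\ge m^*+1$.

Now fix $x\in\mathcal X$. The smallest interval in its chain is fine, and $[0,1]$ is not. Let $J=J^{(l)}$ be the largest fine interval in the chain. Taking Taylor polynomials at $x$ shows that $m(x)\in\mathcal C_{l'}$ for all $l'\ge l$. Therefore, $\check m(x)\in\mathcal C_l$.

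The parent of $J$ is not fine. Its length is $2h$, and its value of $t$ is at most $t+h\le2t$. Thus,

$$nh^{2\alpha+1}t^{2\gamma+1}\asymp\log n. \tag{A.14}$$

It follows that $nht\ge ch^{-2\alpha}\log n$. By (A.12), $N_J\ge cnht$, and so $\lambda_J\le Ct^\gamma h^\alpha$. Now (A.13) gives $|\check m(x)-m(x)|\le Ch^\alpha$. Finally, $t\ge1-x$, while (A.14) and $h\le t$ give $t\ge c(\log n/n)^{1/\beta}$. Substituting these two bounds in (A.14) yields $h^\alpha\le Cr_{n/\log n}(x)$. ∎

### A.5. Proof of Theorem 5

We first bound the error of $\hat F$. Put $w=1/\log n$, $a_n=n\int_0^wf_1/\phi\asymp nw$ and $\delta_n=\sup_{[0,w]}|\hat m-m|$. Let $z_n>0$ be a sequence with $\limsup z_n<1$. We claim that, with probability tending to one,

$$|\hat F(z)/a_n-F(z)|\le C\delta_nz+\zeta_n,\qquad0\le z\le z_n, \tag{A.15}$$

where

$$\delta_n=O_p\big(n^{-\alpha/(2\alpha+1)}\sqrt{\log n}\big),\qquad\zeta_n=O_p\big(\sqrt{z_n\log n/n}\big).$$

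The bound on $\delta_n$ follows from (A.8) and a union bound. Let $F^\circ$ be the count defined as $\hat F$ but with the true $\phi$. Then

$$F^\circ(ze^{-\delta_n})\le\hat F(z)\le F^\circ(ze^{\delta_n}).$$

Fix $\rho>1$ with $\rho\limsup z_n<1$. Since $\min_{[0,w]}\tau\to1$, we have $EF^\circ(z)=a_nF(z)$ for $z\le\rho z_n$ and large $n$. Put $\zeta_n=\sup_{z\le\rho z_n}|F^\circ(z)/a_n-F(z)|$. The binomial count $F^\circ(\rho z_n)$ has mean and variance at most $Ca_nz_n$. Conditioning on this count and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\zeta_n\le C(z_n/a_n)^{1/2}$. Since $F$ is Lipschitz, (A.15) holds on the event $e^{\delta_n}\le\rho$.

For (i), take $z_n=1-\eta_0/2$. By (3.3) and (A6), all arguments of $\hat F$ in $\hat\Gamma$ are at most $z_n$ with probability tending to one. Also, $F(\tau(x))\asymp1-x$ and $\zeta_n=o_p(u_n)$. Hence, with probability tending to one, for all $x\in[x_S,1-u_n]$,

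$$|\hat\Gamma(x)-\Gamma(x)|\le\frac{C}{1-x}\Big(|\hat m(x)-m(x)|+\delta_n+\frac{\zeta_n}{1-x}\Big). \tag{A.16}$$

Let $\nu_n$ be the measure with mass $\{n(1-X_i)\}^{-1}$ at each $X_i\le1-u_n$. The density of $X$ is at most $C(1-x)$. Therefore,

$$E\nu_n(I_i)\le Ch_i,\qquad E\int\frac{d\nu_n(x)}{1-x}\le C\log n,\qquad \operatorname{var}\nu_n(I_i)\le\frac Cn\int_{I_i\cap[0,1-u_n]}\frac{dx}{1-x}.$$

The variance is at most $C\log n/n$ for $i=1$, and at most $Ch_i/(nt_i)$ for $i\ge2$. By (A.7), both bounds are at most $Ch_i^2$. The Cauchy–Schwarz inequality and (A.8) now give

$$E\int|\hat m-m|\,d\nu_n\le\sum_i\{Ee_i^2\;E\nu_n(I_i)^2\}^{1/2}\le C\sum_ih_i^{\alpha+1}\le C\int_0^1r_n .$$

This step does not require $\hat m$ and $\nu_n$ to be independent.

Since $\Gamma(x)\le C/(1-x)$, the version of $\hat A$ based on the true $\Gamma$ has bias $O(u_n)$ and variance $O(\log n/n)$. Together with (A.16), this gives

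$$\hat A-A(S)=O_p\Big(\int_0^1r_n+n^{-\alpha/(2\alpha+1)}\sqrt{\log n}+n^{-1/2}\log^{3/2}n\Big).$$

The condition $\alpha(2\gamma-1)>1$ is equivalent both to $s_0<1$ and to $(\alpha+1)/\beta<\alpha/(2\alpha+1)$. Thus, (3.4) proves (i). All bounds used are uniform over the stated class.

For (ii), compare $m=0$ with the function (A.11) at $x=1$, for which $h=n^{-1/\beta}$. We have

$$Z_mA_m(S)=\int_{x_S}^1f_1(x)\big\{y_2\bar f(y_2e^{m(x)})-y_1\bar f(y_1e^{m(x)})\big\}\,dx,$$

where $y_j=y_j(x)$. The derivative of the expression in braces with respect to the value $m(x)$ is

$$y_2\,(f_2-\bar f)(y_2e^{m(x)})-y_1\,(f_2-\bar f)(y_1e^{m(x)}).$$

As $x\to1$ and $m(x)\to0$, it tends to $y^*\{f_2(y^*)-\bar f(y^*)\}\neq0$. Hence, $|Z_{m_1}A_{m_1}(S)-Z_0A_0(S)|\ge c\vartheta h^{\alpha+1}$ for large $n$. By (A.9), $|Z_{m_1}-Z_0|\le Ch^{\alpha+\gamma+2}$. The two targets therefore differ by at least $ch^{\alpha+1}$, and the two-point bound of Section A.3 applies. ∎

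### A.6. Proof of Theorem 6

The assumptions imply the corner case with $\alpha=2$ and $\gamma=1$. By Proposition 1, $\sup_J|\hat m_J-m|=O_p(h^2)$. From

$$\mu(z)=\int_0^1uf_2(uz)\,du\Big/\int_0^1f_2(uz)\,du,$$

we see that $\mu$ is continuously differentiable near zero, with $\mu(0)=1/2$ and $\mu'(0)=f_2'(0)/\{12f_2(0)\}$. Put $\sigma=\phi(1)\mu'(0)$.

Apply (A.15) with $z_n=e^Dh$. With probability tending to one,

$$|\hat\mu(z)-\mu(z)|\le C(\delta_n+\zeta_n/z),\qquad0<z\le e^Dh. \tag{A.17}$$

Indeed, this follows from $F(z)\asymp z$ when the right-hand side is small. Otherwise, it holds because both functions take values in $[0,1]$. Moreover,

$$\delta_n/h+\zeta_n/h^2=O_p\big((n^{-11/40}+n^{-5/16})\sqrt{\log n}\big)=o_p(n^{-1/4}). \tag{A.18}$$

In particular, $\hat\sigma\to\sigma$ in probability.

Let $s_i=(1-X_i)/h$. The mean value theorem gives, uniformly over $X_i\in J$,

$$\mu(\tau(X_i))-\mu\big(hs_ie^{\hat m_J(X_i)}\big)=\{\sigma+o_p(1)\}\,hs_i\,\{m(X_i)-\hat m_J(X_i)\}.$$

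Combining this with (A.17), we obtain, again uniformly,

$$W_i=m(X_i)+\frac{U_i-\mu(\tau(X_i))}{\hat\sigma hs_i}+o_p(h^2)+O_p(1)\Big(\frac{\delta_n}{hs_i}+\frac{\zeta_n}{h^2s_i^2}\Big). \tag{A.19}$$

All sums below run over the $O_p(nh^2)$ observations with $X_i\in J$. We have $\tilde m(1)=\sum l_iW_i$, where

$$l_i=s_i^2\,(1,0)H_n^{-1}(1,s_i)^\top,\qquad H_n=\sum s_i^2\,(1,s_i)^\top(1,s_i).$$

The density of $X$ is $\{f_1(1)f_2(0)+o(1)\}(1-x)$ on $J$. Hence, for $j\ge0$,

$$(nh^2)^{-1}\sum s_i^{2+j}\ \xrightarrow{p}\ f_1(1)f_2(0)/(4+j).$$

It follows that $|l_i|\le O_p(1)s_i^2/(nh^2)$ uniformly in $i$. By (A.18), the last two terms of (A.19) contribute $o_p(n^{-1/4})$ to $\tilde m(1)$.

The weights $l_i$ reproduce linear functions, and

$$\sum l_is_i^2\ \xrightarrow{p}\ \frac{1/36-1/35}{1/24-1/25}=-\frac{10}{21}.$$

Thus, $\sum l_im(X_i)=m(1)-\frac5{21}h^2m''(1)+o_p(h^2)$.

Given $X_1,\dots,X_n$, the variables $U_i-\mu(\tau(X_i))$ are independent, centered and bounded by one. Their variances are $1/12+o(1)$, uniformly on $J$. Since $\sum l_i^2/s_i^2=(H_n^{-1})_{11}$, the sum $\sum l_i\{U_i-\mu(\tau(X_i))\}/(\sigma hs_i)$ has conditional variance

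$$\frac{(H_n^{-1})_{11}}{12\sigma^2h^2}\{1+o(1)\}=\frac{100+o_p(1)}{12\,\sigma^2f_1(1)f_2(0)\,nh^4}.$$

Its summands are uniformly $O_p(n^{-1}h^{-3})=o_p(n^{-1/4})$, so Lindeberg's theorem applies. Substituting the value of $\sigma$ and using $\hat\sigma/\sigma\to1$ in probability completes the proof. ∎
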